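\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\DeclareMathOperator{\Expec}{\mathsf{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\msP}{\mathsf{P}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\impl}{~\Rightarrow~}
\newcommand{\eqval}{~\Leftrightarrow~}

\begin{document}

\title{A Least Squares Proof of Convergence in LLS Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short elementary proof of the Kovtun--Yashin--Akushevich
criterion for consistent estimation of the mixing distribution in
linear latent structure analysis. The proof also recovers every value
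of the latent vector by one explicit formula.
\end{abstract}

\maketitle

\section{Introduction}

Linear latent structure (LLS) analysis describes an individual by
a hidden vector $g \in \mbR^K$. Given $g$, the categorical
measurements made on this individual are independent, and the
probabilities of their outcomes are linear in $g$; see
\citet{KAMT}. The population is described by the distribution $\mu$
of $g$, called the {\em mixing distribution}.

To approximate $\mu$, one replaces each hidden vector by its
conditional expectation given $n$ measurements. Does the resulting
distribution tend to $\mu$ as $n$ grows? By the main theorem of
\citet{KYA}, it does so for every $\mu$ exactly when distinct hidden
vectors give orthogonal distributions of the infinite sequence of
measurements. The theorem lists nine equivalent conditions in all.

The difficulty is to pass from telling two values of $g$ apart to
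telling a continuum of values apart at once. The original argument,
which is the only one known to us, takes more than twenty lemmas.
It treats discrete and continuous mixing measures separately, studies
Radon--Nikodym derivatives on the tail $\sigma$-algebra, and ends with
Rokhlin's technique for Lebesgue spaces. It also has a gap, described
in section \ref{subsec:Linearity}.

We replace this argument by one variance computation. Since the
probabilities are linear in $g$, one can estimate $g$ by weighted least
squares. The mean square error is at most a constant times
$\tr M_n^{-1}$, where $M_n$ is the matrix of the normal equations.
With suitable weights, pairwise orthogonality makes $M_n$ grow without
bound in every direction, so the error tends to zero. All nine
equivalences then follow from textbook facts. The proof also answers
two questions of \citet{KYA} and gives a rate of convergence.

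The ingredients have a long history. The condition $M_n^{-1} \to 0$
is the classical criterion for consistency of least squares
\citep{Eicker,Drygas}. For identically distributed measurements,
weighted least squares estimators of the same form are used in topic
models \citep{BBN,KeWang}. The link between orthogonality and Hellinger
products is due to \citet{Kakutani}. The observation that the posterior
distribution degenerates when the parameter is a measurable function
of the data goes back to \citet{Doob}. From \citet{KYA} we keep the
short arguments with two-point mixing measures, point masses and the
zero-one law, and the idea of moving inside a segment to avoid zero
factors. Our contribution is to show that, in an LLS model, pairwise
orthogonality implies the least squares criterion, and that this
suffices for the whole theorem. Each of these borrowed steps is proved
below.

Sections \ref{sec:Preliminaries} and \ref{sec:Problem} fix the notation
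and the model. The theorem is proved in section \ref{sec:Main}, apart
from the three lemmas on least squares, which occupy section
\ref{sec:Lemmas}. Section \ref{sec:Discussion} discusses consequences
and is not needed for the proof.

\section{Preliminaries}
\label{sec:Preliminaries}

\subsection{Basic notions and notation}

Vectors are columns, $|v|$ is the Euclidean norm, and $\delta_x$ is the
unit mass at $x$. We write $\mcP(Q)$ for the set of Borel probability
measures on $Q$, and $\xrightarrow{w}$ for weak convergence.
Probability measures $\msP'$ and $\msP''$ are {\em orthogonal},
$\msP' \perp \msP''$, if $\msP'(A)=1$ and $\msP''(A)=0$ for some
event $A$.

Beyond basic measure theory and conditional expectations, we use two
theorems. {\em L\'evy's theorem} says that
$\Expec(Y \mid \mcG_n) \to \Expec(Y \mid \sigma(\bigcup_n \mcG_n))$
a.s.\ for integrable $Y$ and increasing $\sigma$-algebras $\mcG_n$.
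{\em Kolmogorov's zero-one law} says that a tail event of a sequence of
independent random variables has probability $0$ or $1$.

\subsection{Sufficient $\sigma$-algebras}

A sub-$\sigma$-algebra $\mcG$ is {\em sufficient} for a family
$\{\msP_\theta\}$ if the members of the family share a regular
conditional probability given $\mcG$. This is a function $P(a,A)$ which
is $\mcG$-measurable in $a$, is a probability measure in $A$, and
satisfies $P(\cdot,A)=\msP_\theta(A \mid \mcG)$ $\msP_\theta$-a.s.\ for
all $\theta$ and $A$.

\section{The problem}
\label{sec:Problem}

The setting is that of \citet{KYA}. Let $X_1,X_2,\dots$ be the
coordinates on $\mcA=\prod_{j=1}^\infty\{1,\dots,L_j\}$, where each
$L_j$ is finite, and put
\[
\mcF^n=\sigma(X_1,\dots,X_n), \quad
\mcF^\infty=\sigma(X_1,X_2,\dots), \quad
\mcX=\bigcap_m \sigma(X_m,X_{m+1},\dots).
\]

Fix linearly independent arrays $\lambda^k=(\lambda^k_{jl})_{j,l}$,
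$k=1,\dots,K$, with $\lambda^k_{jl} \ge 0$ and
$\sum_{l=1}^{L_j}\lambda^k_{jl}=1$. For $v \in \mbR^K$ let
$\beta_{jl}(v)=\sum_k v_k\lambda^k_{jl}$. The hidden vectors range over
\[
Q=\Bigl\{ g \in \mbR^K \Bigm| \sum_k g_k=1
   \text{ and } \beta_{jl}(g) \ge 0 \text{ for all } j,l \Bigr\}.
\]
This set is closed and convex, and it contains the simplex
$\{g \mid g_k \ge 0,\ \sum_k g_k=1\}$. It is also bounded: by linear
independence, some $K$ of the functionals $\beta_{jl}$ form
a coordinate system on $\mbR^K$, and on $Q$ they take values in
$[0,1]$.

For $g \in Q$, let $\msP_g$ be the measure on $\mcA$ under which the
$X_j$ are independent and $\msP_g(X_j=l)=\beta_{jl}(g)$. We write
$\Expec_g$ for its expectation. The function $g \mapsto \msP_g(A)$ is
a polynomial when $A \in \mcF^n$, so by the monotone class theorem it
is Borel for all $A \in \mcF^\infty$. The zero-one law gives
\begin{equation}
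\label{eq:ZeroOne}
\msP_g(A \mid \mcX)=\msP_g(A) \qquad \msP_g\text{-a.s.}
\end{equation}

A mixing measure $\mu \in \mcP(Q)$ defines a measure $\nu$ on
$\Omega=Q \times \mcA$ by
\begin{equation}
\label{eq:nu}
\nu(D)=\int_Q \msP_g\{a \mid (g,a) \in D\}\,\mu(dg).
\end{equation}
Expectation under $\nu$ is denoted by $\Expec$. Functions and
$\sigma$-algebras on $\mcA$ are lifted to $\Omega$ without change of
notation. The random vector $G(g,a)=g$ has distribution $\mu$.
For $n=1,2,\dots,\infty$, let $e_n : \mcA \to Q$ be a version of
$\Expec(G \mid \mcF^n)$, and let $\hat\mu_n$ be its distribution under
$\nu$. Note that $\nu$, $e_n$ and $\hat\mu_n$ all depend on $\mu$.
The problem is to decide when $\hat\mu_n \xrightarrow{w} \mu$.

Finally, for $g',g'' \in Q$ put
$H_j(g',g'')=\sum_l\sqrt{\beta_{jl}(g')\beta_{jl}(g'')}$. Expanding the
squares shows that
\begin{equation}
\label{eq:Hellinger}
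\sum_l\Bigl(\sqrt{\beta_{jl}(g')}-\sqrt{\beta_{jl}(g'')}\Bigr)^2
=2\bigl(1-H_j(g',g'')\bigr).
\end{equation}
In particular, $0 \le H_j \le 1$.

\section{Main theorem}
\label{sec:Main}

Conditions (\ref{c:conv})--(\ref{c:sum}) below are those of
\citet[Theorem 4.1]{KYA}, in the same order. The first two express
consistency, the next four concern what the data reveal about $G$, and
the following three concern pairs of measures. We add condition
(\ref{c:phi}), which says that a single function of the data, chosen
without reference to $\mu$, recovers every $g$.

\begin{theorem}
The statements below are equivalent to one another.
\begin{enumerate}
\item \label{c:conv}
    $\hat\mu_n \xrightarrow{w} \mu$ for all $\mu \in \mcP(Q)$.
\item \label{c:equal}
    $\hat\mu_\infty=\mu$ for all $\mu \in \mcP(Q)$.
\item \label{c:graph}
    The graph $\{(e_\infty(a),a) \mid a \in \mcA\}$ has $\nu$-measure
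    $1$ for all $\mu \in \mcP(Q)$.
\item \label{c:condexp}
    $G=\Expec(G \mid \mcF^\infty)$ $\nu$-a.s.\ for all
    $\mu \in \mcP(Q)$.
\item \label{c:rcd}
    For all $\mu \in \mcP(Q)$, some regular conditional distribution of
    $G$ given $\mcF^\infty$ is a point mass at every
    $\omega \in \Omega$.
\item \label{c:suff}
    For all $\mu \in \mcP(Q)$, there is $Q_1 \subseteq Q$ such that
    $\mu(Q_1)=1$ and $\mcX$ is sufficient for
    $\{\msP_g \mid g \in Q_1\}$.
\item \label{c:orth}
    $\msP_{g'} \perp \msP_{g''}$ for all distinct $g',g'' \in Q$.
\item \label{c:prod}
    $\prod_{j}\sum_l\sqrt{\beta_{jl}(g')\beta_{jl}(g'')}=0$
    for all distinct $g',g'' \in Q$.
\item \label{c:sum}
    $\sum_{j}\sum_l
    \bigl(\sqrt{\beta_{jl}(g')}-\sqrt{\beta_{jl}(g'')}\bigr)^2=\infty$
    for all distinct $g',g'' \in Q$.
\item \label{c:phi}
    There is an $\mcX$-measurable $\varphi : \mcA \to Q$ with
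    $\msP_g(\varphi=g)=1$ for all $g \in Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that (\ref{c:conv})--(\ref{c:condexp}) are equivalent.
Then we prove the cycle
\[
(\ref{c:condexp})\impl(\ref{c:orth})\impl(\ref{c:prod})\impl
(\ref{c:sum})\impl(\ref{c:phi})\impl(\ref{c:rcd})\impl(\ref{c:condexp}),
\]
and finally (\ref{c:phi})$\impl$(\ref{c:suff})$\impl$(\ref{c:orth}).

\medskip

(\ref{c:conv})$\eqval$(\ref{c:equal}).
By L\'evy's theorem $e_n \to e_\infty$ $\nu$-a.s., and hence
$\hat\mu_n \xrightarrow{w} \hat\mu_\infty$.

\medskip

(\ref{c:equal})$\eqval$(\ref{c:condexp}).
Conditional expectation is an orthogonal projection, so
\[
\Expec|G-e_\infty|^2=\Expec|G|^2-\Expec|e_\infty|^2 .
\]
Thus, if $G$ and $e_\infty$ have the same distribution, they are equal
a.s. The converse is immediate.

\medskip

(\ref{c:graph})$\eqval$(\ref{c:condexp}).
The graph is the event $\{G=e_\infty\}$.

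\medskip

(\ref{c:condexp})$\impl$(\ref{c:orth}).
For $\mu=\frac12(\delta_{g'}+\delta_{g''})$, formula \eqref{eq:nu} gives
\[
1=\nu(G=e_\infty)
 =\tfrac12\msP_{g'}(e_\infty=g')+\tfrac12\msP_{g''}(e_\infty=g'').
\]
Both probabilities on the right must equal $1$, and the two events are
disjoint.

\medskip

(\ref{c:orth})$\impl$(\ref{c:prod}).
Let $\varepsilon>0$. Approximate a separating event, in the measure
$\msP_{g'}+\msP_{g''}$, by an event of the algebra $\bigcup_n\mcF^n$.
This gives $n$ and $A \in \mcF^n$ with $\msP_{g'}(A^c) \le \varepsilon$
and $\msP_{g''}(A) \le \varepsilon$. Let $S$ run over the cylinders
$\{X_1=l_1,\dots,X_n=l_n\}$. The Cauchy--Schwarz inequality, applied
separately to those inside and outside $A$, yields
\begin{align*}
\prod_{j \le n}H_j(g',g'')
&=\sum_S\sqrt{\msP_{g'}(S)\msP_{g''}(S)} \\
&\le\sqrt{\msP_{g'}(A)\msP_{g''}(A)}
   +\sqrt{\msP_{g'}(A^c)\msP_{g''}(A^c)} \le 2\sqrt{\varepsilon}.
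\end{align*}
The remaining factors are at most $1$ and $\varepsilon$ is arbitrary,
so the infinite product is $0$.

\medskip

(\ref{c:prod})$\impl$(\ref{c:sum}).
Apply (\ref{c:prod}) to $g'$ and the midpoint $\bar g=(g'+g'')/2$.
Since $\beta_{jl}(\bar g) \ge \beta_{jl}(g')/2$, the factors
$H_j(g',\bar g)$ lie in $[1/\sqrt2,1]$. Their product is $0$, so
$\sum_j(1-H_j(g',\bar g))=\infty$. By \eqref{eq:Hellinger}, the series
in (\ref{c:sum}) diverges for the pair $g',\bar g$. Replacing $\bar g$
by $g''$ decreases no term, because $\beta_{jl}(\bar g)$ lies between
$\beta_{jl}(g')$ and $\beta_{jl}(g'')$.

\medskip

(\ref{c:sum})$\impl$(\ref{c:phi}).
This is lemma \ref{lm:Limit}.

\medskip

(\ref{c:phi})$\impl$(\ref{c:rcd}).
By \eqref{eq:nu}, $G=\varphi$ $\nu$-a.s. As $\varphi$ is
$\mcF^\infty$-measurable, $(g,a) \mapsto \delta_{\varphi(a)}$ is
a regular conditional distribution of $G$ given $\mcF^\infty$.

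\medskip

(\ref{c:rcd})$\impl$(\ref{c:condexp}).
A point mass has zero variance, so
$\Expec(|G-e_\infty|^2 \mid \mcF^\infty)=0$ $\nu$-a.s.

\medskip

(\ref{c:phi})$\impl$(\ref{c:suff}).
Take $Q_1=Q$ and $P(a,A)=\msP_{\varphi(a)}(A)$. This is
$\mcX$-measurable in $a$ and is a probability measure in $A$. For each
$g \in Q$ it equals $\msP_g(A)$ $\msP_g$-a.s., so by \eqref{eq:ZeroOne}
it is a version of $\msP_g(A \mid \mcX)$.

\medskip

(\ref{c:suff})$\impl$(\ref{c:orth}).
Take $\mu=\frac12(\delta_{g'}+\delta_{g''})$, which forces
$g',g'' \in Q_1$. By linear independence,
$\beta_{jl}(g') \ne \beta_{jl}(g'')$ for some $j,l$. By sufficiency and
\eqref{eq:ZeroOne}, the function $P(\cdot,\{X_j=l\})$ equals the first
of these numbers $\msP_{g'}$-a.s.\ and the second $\msP_{g''}$-a.s.
Hence $\msP_{g'} \perp \msP_{g''}$.
\end{proof}

\section{Auxiliary lemmas}
\label{sec:Lemmas}

\subsection{The least squares estimator}

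Let $c=(1/K,\dots,1/K)^\top$ be the center of the simplex, and put
$p_{jl}=\beta_{jl}(c)$. Since all $\lambda^k_{jl}$ are nonnegative,
\begin{equation}
\label{eq:Domination}
\beta_{jl}(g) \le C p_{jl} \quad\text{for all } g \in Q,
\qquad\text{where } C=K\max_{g \in Q}\max_k g_k<\infty .
\end{equation}
Let $z_{jl}=(\lambda^1_{jl},\dots,\lambda^K_{jl})^\top/p_{jl}$. If
$p_{jl}=0$, then $\lambda^k_{jl}=0$ for all $k$; here and below we read
$0/0$ as $0$. In all cases $\beta_{jl}(v)=p_{jl}z_{jl}^\top v$ for
$v \in \mbR^K$. Define
\[
M_n=\sum_{j \le n}\sum_l p_{jl}\,z_{jl}z_{jl}^\top,
\qquad
T_n=M_n^{-1}\sum_{j \le n}z_{jX_j},
\]
the latter whenever $M_n$ is invertible. Thus $M_n$ is a nonrandom
symmetric $K \times K$ matrix, and $T_n$ comes from fitting
$\beta_{jl}(v)$ to the indicators of the events $\{X_j=l\}$ by least
squares with weights $1/p_{jl}$.

\begin{lemma}
\label{lm:Variance}
If $M_n$ is invertible, then $\Expec_g|T_n-g|^2 \le C\tr M_n^{-1}$ for
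all $g \in Q$.
\end{lemma}

\begin{proof}
We have $\Expec_g z_{jX_j}=\sum_l z_{jl}\beta_{jl}(g)
=\sum_l p_{jl}z_{jl}z_{jl}^\top g$, so $\Expec_g T_n=g$. The summands
of $T_n$ are independent, and a variance is at most the corresponding
second moment. Therefore, by \eqref{eq:Domination},
\begin{align*}
\Expec_g|T_n-g|^2
&\le\sum_{j \le n}\Expec_g|M_n^{-1}z_{jX_j}|^2
 \le C\sum_{j \le n}\sum_l p_{jl}|M_n^{-1}z_{jl}|^2 \\
&=C\tr(M_n^{-1}M_nM_n^{-1})=C\tr M_n^{-1}. \qedhere
\end{align*}
\end{proof}

\subsection{Pairwise orthogonality implies consistency}

\begin{lemma}
\label{lm:Growth}
Under condition (\ref{c:sum}), $M_n$ is positive definite for large
$n$, and $M_n^{-1} \to 0$.
\end{lemma}

\begin{proof}
We claim that for each $v \ne 0$ the nondecreasing sequence
\[
v^\top M_n v=\sum_{j \le n}\sum_l\frac{\beta_{jl}(v)^2}{p_{jl}}
\]
tends to infinity. Let $s=\sum_k v_k$. Since $\sum_l p_{jl}=1$ and
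$\sum_l\beta_{jl}(v)=s$, each inner sum is at least $s^2$ by the
Cauchy--Schwarz inequality. This settles the case $s \ne 0$. If $s=0$,
rescale $v$ so that $g=c+v$ lies in the simplex. Then
\[
\frac{\beta_{jl}(v)^2}{p_{jl}}
=\frac{(\beta_{jl}(g)-p_{jl})^2}{p_{jl}}
\ge\Bigl(\sqrt{\beta_{jl}(g)}-\sqrt{p_{jl}}\Bigr)^2,
\]
because $|x-p| \ge \sqrt p\,|\sqrt x-\sqrt p|$ for $x,p \ge 0$.
Condition (\ref{c:sum}) for the pair $g,c$ completes the proof of the
claim.

For any $R>0$, the open sets $\{v \mid v^\top M_n v>R\}$ increase with
$n$ and cover the unit sphere. By compactness, they contain the sphere
from some $n$ on. So the smallest eigenvalue of $M_n$ tends to infinity.
\end{proof}

\begin{lemma}
\label{lm:Limit}
Condition (\ref{c:sum}) implies condition (\ref{c:phi}).
\end{lemma}

\begin{proof}
For $r=1,2,\dots$, let $n_r$ be the least $n \ge r$ such that $M_n$ is
invertible and $\tr M_n^{-1} \le 2^{-r}$. It exists by lemma
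\ref{lm:Growth}. Put
\begin{equation}
\label{eq:phi}
\varphi(a)=
\begin{cases}
\lim_{r \to \infty}T_{n_r}(a)
    & \text{if this limit exists and belongs to } Q,\\
c   & \text{otherwise.}
\end{cases}
\end{equation}
For every $g \in Q$, lemma \ref{lm:Variance} gives
$\Expec_g\sum_r|T_{n_r}-g|^2 \le C$. The series is therefore finite
$\msP_g$-a.s., its terms tend to $0$, and $\msP_g(\varphi=g)=1$.

For fixed $m$, the contribution $M_{n_r}^{-1}\sum_{j<m}z_{jX_j}$ of the
first $m-1$ measurements to $T_{n_r}$ tends to $0$ at every point of
$\mcA$. Omitting it does not change \eqref{eq:phi}, so $\varphi$ is
$\sigma(X_m,X_{m+1},\dots)$-measurable. As $m$ is arbitrary, $\varphi$
is $\mcX$-measurable.
\end{proof}

\section{Discussion}
\label{sec:Discussion}

In the first two subsections we assume that the conditions of the
theorem hold.

\subsection{Orthogonality in aggregate holds for all $g \in Q$}

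The tail events $A_g=\{\varphi=g\}$ are disjoint, and $\msP_g(A_g)=1$
for every $g \in Q$. Moreover, every Borel set $B \subseteq Q$ equals
$\{g \mid \msP_g(A)=1\}$ for the tail event $A=\varphi^{-1}(B)$.
\citet{KYA} state these facts up to a $\mu$-null set. In their sections
6.1 and 6.4 they ask whether the null set can be removed, and whether
the sets $A_g$ can be described constructively. Formula \eqref{eq:phi}
answers both questions positively. In the terminology of \citet{MPW},
the kernel $g \mapsto \msP_g$ is {\em completely orthogonal}.

\subsection{Rate of convergence}

Among $\mcF^n$-measurable predictors of $G$, the conditional expectation
has the least mean square error. Hence, once $M_n$ is invertible,
\[
\Expec|G-e_n|^2 \le \Expec|G-T_n|^2 \le C\tr M_n^{-1}.
\]
The quadratic Wasserstein distance between $\hat\mu_n$ and $\mu$ is thus
at most $(C\tr M_n^{-1})^{1/2}$. In particular, the convergence in
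(\ref{c:conv}) is uniform in $\mu$.

\subsection{The role of linearity}
\label{subsec:Linearity}

Our proof uses linearity at its main step. Compactness of the parameter
set and continuity of the family would not be enough, as the next
example shows. It is in the spirit of the counterexamples on orthogonal
kernels in \citet{MPW} and \citet{MW}.

Let $\theta=(\theta_0,\theta_1,\dots)$ range over the compact space of
sequences of signs $\pm1$, and let $\mu$ be the uniform product measure
on it. For $j \ge 1$, let $k(j)$ be the exponent of $2$ in $j$. Then
$k(j)<j$, and every nonnegative integer occurs as $k(j)$ infinitely
often. Define a weakly continuous family of product measures by
\[
\msP_\theta(X_j=x)=\tfrac12+\tfrac18\,x\,\theta_j(1+\theta_{k(j)}),
\qquad x=\pm1 .
\]
If $\theta_k \ne \theta'_k$ and $k(j)=k$, then $\{X_j=1\}$ has
probability $\frac12$ under one of $\msP_\theta,\msP_{\theta'}$ and
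probability $\frac14$ or $\frac34$ under the other. Along an infinite
set of such $j$ both probabilities are constant, so the strong law of
large numbers separates the two measures by a tail event.

Now fix $\theta_0$ and average $\prod_{j \le n}\msP_\theta(X_j=x_j)$
over $\theta_n,\theta_{n-1},\dots,\theta_1$, in this order. At each step
the sign being averaged occurs only in the last remaining factor, so the
result is $2^{-n}$. Under the mixture, the data are therefore fair coin
tosses independent of $\theta_0$, and $\theta$ cannot be recovered.

In this example $\mu$ has no atoms, yet the mixture is trivial on
$\mcX$. Lemma 5.16 of \citet{KYA}, on the absence of atoms, excludes
this for LLS models by an argument that would apply equally to the
example. The gap is that certain mixtures are shown to agree only on
$\mcX$, and their weak limits are then taken to be equal. The statement
of that lemma is nevertheless true: $\varphi$ is a.s.\ constant on any
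atom of the mixture restricted to $\mcX$, and its distribution is $\mu$.

\end{document}
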